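# The minimax rate for Gaussian functional data with informative observation times and informative dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

The unobserved state of a subject often governs both how frequently the subject is measured and when the subject leaves a study. We determine how accurately the mean and covariance functions can then be estimated, when neither the covariance nor the dropout hazard has a parametric form. Visits follow a shared frailty model. Given the frailty, trajectories are Gaussian, with a mean that is polynomial in the frailty and with mean and covariance of smoothness $p$. After an initial period without dropout, the hazard is an unknown twice differentiable functional of the whole latent past. Under moment conditions, with $n$ subjects and of order $\nu\le(n/\log n)^{1/(2p)}$ noisy measurements on each, the minimax squared error for both functions has exact order
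$$\{\log n/(n\nu^2)\}^{p/(2p+2)}.$$
Apart from the logarithm, this is the square root of the usual rate for the covariance. It is attained by a linear program that does not estimate the hazard. The lower bound holds for every $\nu\ge1$. It shows that root-$n$ estimation needs at least of order $n^{1/2+1/p}$ visits per subject, instead of the usual $n^{1/(2p)}$.

**Keywords:** functional data analysis; informative dropout; informative observation times; joint models; minimax rate

## 1 | INTRODUCTION

Methods for sparse functional data recover population curves by pooling a few measurements from many subjects. Pooling is misleading when the trajectories themselves determine who contributes data. In a registry of self-reported symptoms, for example, patients who are doing well may report more often, and patients who deteriorate may leave. The deterioration that prompts a departure usually occurs between reports, so it is never recorded.

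Shared frailty models describe the first effect (Liang et al., 2009; Cai et al., 2012), and Weaver et al. (2023) brought them into functional data analysis. Related methods use log-Gaussian Cox processes (Xu et al., 2022) or inverse intensity weights (Sang et al., 2025). Weaver et al. assumed independent censoring and left the combination of informative visits and informative dropout as an open problem.

The standard treatment of informative dropout is a joint model, which specifies how the hazard depends on the latent trajectory (Wulfsohn & Tsiatis, 1997; Henderson et al., 2000; Yao, 2007). Sun et al. (2007) instead let a shared latent variable carry the dependence, and Diggle et al. (2007) impose a martingale structure on the responses. The closest minimax theory that we know is due to Aue et al. (2026). They obtain rates that are optimal up to logarithms for Gauss–Markov trajectories measured without error at noninformative times. In their model, dropout is triggered by an observed value and is therefore missing at random.

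For noninformative sampling, the theory needs no such structure. With $\nu$ measurements per subject, the squared error is of order $(n\nu)^{-2p/(2p+1)}+n^{-1}$ for the mean and $(n\nu^2)^{-2p/(2p+2)}+n^{-1}$ for the covariance (Cai & Yuan, 2011; Zhang & Wang, 2016; Xiao, 2020; Yan & Yao, 2026). Both become parametric at $\nu\asymp n^{1/(2p)}$.

This paper finds the corresponding rate when visits depend on a frailty and dropout depends smoothly, in an unknown way, on the latent past. We assume conditionally Gaussian trajectories, a polynomial frailty effect and an initial period without dropout. The covariance can be any smooth covariance function: we impose no Markov property, finite rank or eigenvalue condition. There are three results.

1. For $\nu\le(n/\log n)^{1/(2p)}$, a linear program estimates both functions uniformly, with squared error of order $\{\log n/(n\nu^2)\}^{p/(2p+2)}$.
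2. For any $\nu\ge1$, no estimator improves on this order, even in integrated error. In particular, no choice of weights restores the usual rates.
3. For bounded $\nu$, every polynomial rate for the mean is lost if either Gaussianity or smoothness of the hazard is removed.

Our starting point is classical. Selection on some coordinates of a normal vector does not change the regression of the other coordinates on them (Lawley, 1943; Anderson, 1957). Here selection acts continuously on a path that is never seen, and the regressions can be arbitrarily ill-posed. The main step is a stability inequality that avoids estimating them. The form of the linear program is borrowed from the Dantzig selector and its version for noisy designs (Candès & Tao, 2007; Rosenbaum & Tsybakov, 2010). The lower bound applies the chi-squared method for mixtures (Ingster & Suslina, 2003) to a new construction.

## 2 | METHODS

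### 2.1 | Model specification

The $n$ subjects are independent and identically distributed, and we omit the subject index $i$ where possible. A subject has a frailty $Z>0$, a latent trajectory
$$U(t)=\mu^*(t,Z)+X(t),\qquad \mu^*(t,z)=\sum_{k=0}^q\gamma_k(t)z^k,\qquad t\in[0,1],$$
and a dropout time $C$. Here $X$ is a continuous, centered Gaussian process with covariance $\sigma_X$, independent of $Z$. The degree $q$ is known, and $q=1$ gives the usual linear frailty effect. The targets are
$$\mu(t)=\mathbb EU(t),\qquad \sigma(s,t)=\operatorname{cov}\{U(s),U(t)\}.$$

Nobody drops out before a known time $\tau\in(0,1)$, and $C=1$ denotes completion of the study. For $t\in[\tau,1]$,
$$G_t(z,x)=\mathbb P(C\ge t\mid Z=z,X=x)=\exp\Big\{-\int_\tau^t h_s(z,x)\,ds\Big\}.$$
The hazard $h_s(z,x)\ge0$ is jointly measurable and depends on $x$ only through its restriction to $[0,s]$.

Given $(Z,X,C)$, potential visit times $T_j$ form a Poisson process with intensity $\nu Z\lambda_0(t)$, where $\int_0^\tau\lambda_0=1$. The known scale $\nu\ge1$ may grow with $n$. We observe $C$ and the pairs
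$$(T_j,Y_j),\qquad Y_j=U(T_j)+\epsilon_j,\qquad T_j\le C.$$
The errors are independent, identically distributed, centered and independent of everything else. Subjects without visits remain in the sample. Let $N$ be the number of visits in $[0,\tau]$.

The functions $\gamma_k,\sigma_X,\lambda_0,h$ and the distributions of $Z$ and $\epsilon$ are unknown.

### 2.2 | Estimation of moments among subjects at risk

We treat the powers of $Z$ as extra coordinates of the trajectory. Introduce labels $\mathcal F=\{0^*,\dots,q^*\}$, put $\mathcal I_t=\mathcal F\cup[0,t]$, and set $V(k^*)=Z^k$ and $V(u)=U(u)$. For $a,b\in\mathcal I_1$, define
$$R(a,b)=\mathbb E\{V(a)V(b)\},\qquad A_t(a,b)=S_t^{-1}\,\mathbb E\{Z^2I(C\ge t)V(a)V(b)\},$$
where $S_t=\mathbb E\{Z^2I(C\ge t)\}$. Then $\mu(u)=R(0^*,u)$ and $\sigma(u,v)=R(u,v)-\mu(u)\mu(v)$. Let $\Omega$ be the restriction of $R$ to $\mathcal F^2$.

The factor $Z^2$ comes from pooling pairs of visits. Weaver et al. (2023) counter this size bias with inverse visit counts. Those weights omit subjects whose visit count $m$ is zero. Without censoring, their equation (4) then gives the limit $\mathbb E\{\mu^*(t,Z)\mid m\ge1\}$, which generally differs from $\mu(t)$ for fixed $\nu$. We therefore keep the factor $Z^2$ and treat it as an initial round of selection.

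Set
$$w=\Big(\frac{\log n}{n\nu^2}\Big)^{1/(2p+2)},\qquad \delta=w^p. \tag{1}$$
For $t\ge\tau$ and $u\le t$, choose an interval of length $w$ in $[0,t]$ that contains $u$. Let $K_{t,u}$ vanish outside this interval. Inside it, let $K_{t,u}$ be the polynomial of degree below $\lceil p\rceil$ such that $\int K_{t,u}P=P(u)$ for every polynomial $P$ of degree below $\lceil p\rceil$.

To a time $u$, attach the function $\psi_{t,u}=K_{t,u}(T)Y/\nu$ of one visit. To a label $k^*$, attach the function $\psi_{t,k^*}=\nu^{-k-1}\prod_{l=1}^{k+1}I(T_l\le\tau)$ of an ordered tuple of $k+1$ visits. For $a,b\in\mathcal I_t$, let
$$\hat Q_t(a,b)=\frac1n\sum_{i=1}^nI(C_i\ge t)\sum\nolimits^{\ne}\psi_{t,a}\psi_{t,b}.$$
The inner sum runs over pairs of tuples from subject $i$ in which all visits are distinct. Define $\hat\lambda(k^*)=1$ and
$$\hat\lambda(u)=\frac{\sum_iI(C_i=1)\sum_jK_{1,u}(T_{ij})}{\sum_iI(C_i=1)N_i},\qquad \hat A_t(a,b)=\frac{\hat Q_t(a,b)}{\hat\lambda(a)\hat\lambda(b)\hat Q_t(0^*,0^*)}.$$
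A ratio with zero denominator is set to zero. Finally, let $\hat\Omega(k^*,l^*)$ be the sample mean of $N(N-1)\cdots(N-k-l+1)/\nu^{k+l}$, where an empty product equals one.

### 2.3 | Estimation of mean and covariance functions

For a kernel $A$ and a signed measure $\Gamma$, write
$$(A\Gamma A)(a,b)=\int A(a,a')A(b',b)\,\Gamma(da',db').$$
Let $|\Gamma|$ be the total variation norm. For a matrix, this is the sum of the absolute entries. Lemma 1 below establishes the selection identity
$$R=A_t+A_t\Gamma_tA_t,\qquad \tau\le t\le1, \tag{2}$$
where $\Gamma_t$ is supported on $\mathcal I_t^2$ and is Lipschitz in $t$ for the norm $|\cdot|$.

At a single $t$, identity (2) says little, because $\Gamma_t$ is unknown. Its strength is that the same $R$ appears for all $t$. Informally, the difference between two solutions $\Gamma_t$ behaves like a martingale, and a Lipschitz martingale is constant. This suggests taking any approximate Lipschitz solution.

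Let $J=\lceil\delta^{-1/\min(p,1)}\rceil$ and $t_j=\tau+(1-\tau)j/J$. Let $\mathcal G_j$ consist of $\mathcal F$ and the multiples of $1/J$ in $[0,t_j]$, and let $\hat A_j$ be the matrix $\hat A_{t_j}$ on $\mathcal G_j^2$. We solve the linear program
$$\begin{aligned}
\text{minimize}\quad&\eta+\delta\kappa\\
\text{subject to}\quad&\max_{a,b\in\mathcal G_j}\big|(\tilde R-\hat A_j-\hat A_j\tilde\Gamma_j\hat A_j)(a,b)\big|\le\eta,&&0\le j\le J,\\
&|\tilde\Gamma_0|\le\kappa,\qquad|\tilde\Gamma_j-\tilde\Gamma_{j-1}|\le\kappa/J,&&1\le j\le J.
\end{aligned}\tag{3}$$
The variables are $\eta,\kappa\ge0$ and matrices $\tilde R,\tilde\Gamma_0,\dots,\tilde\Gamma_J$ on $\mathcal G_J^2$. We require that $\tilde R=\hat\Omega$ on $\mathcal F^2$, that $\tilde\Gamma_0$ vanish outside $\mathcal F^2$, and that $\tilde\Gamma_j$ vanish outside $\mathcal G_j^2$. The program is always feasible and has $O(J^3)$ variables.

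Take any minimizer, with matrices $\hat R$ and $\hat\Gamma_j$. With $\underline u=\lfloor Ju\rfloor/J$, the estimators are
$$\hat\mu(u)=\hat R(0^*,\underline u),\qquad \hat\sigma(u,v)=\hat R(\underline u,\underline v)-\hat\mu(u)\hat\mu(v).$$

## 3 | THEORETICAL PROPERTIES

### 3.1 | Notation

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_k$ for the $L_k$ norm. For $p>0$, the Hölder space $\mathscr C^p$ consists of functions with $\lceil p\rceil-1$ bounded derivatives, the last of which are Hölder continuous of order $p-\lceil p\rceil+1$. Fix $L\ge1$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(p,q,\tau,L)$. So does the meaning of "large $n$".

### 3.2 | Asymptotic properties of the estimators

**Assumption 1.** The functions $\gamma_0,\dots,\gamma_q$ and $\sigma_X$ have $\mathscr C^p$ norm at most $L$.

**Assumption 2.** The function $\lambda_0$ has $\mathscr C^p$ norm at most $L$, and $\lambda_0\ge1/L$.

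**Assumption 3.** For all integers $k\ge1$, $\mathbb EZ^k+\mathbb E|\epsilon|^k\le e^{Lk^2}$. With $\mathbf z=(1,Z,\dots,Z^q)^{\mathsf T}$, the eigenvalues of $\mathbb E(Z^2\mathbf z\mathbf z^{\mathsf T})$ are at least $1/L$.

**Assumption 4.** The map $x\mapsto h_t(z,x)$ is twice continuously Fréchet differentiable in the supremum norm. Its derivatives are represented by signed measures $\nabla h_t$ on $[0,t]$ and $\nabla^2h_t$ on $[0,t]^2$. For some function $H\ge1$ with $\mathbb EH(Z)^4\le L$,
$$h_t+|\nabla h_t|+|\nabla^2h_t|\le H(z)e^{L\|x\|}.$$

Assumption 3 allows gamma and lognormal frailties. Assumption 4 allows the hazard
$$h_0(t)Z^\alpha\exp\Big\{\beta_1(t)X(t)+\int_0^t\beta_2(t,s)X(s)\,ds\Big\}$$
with $\alpha\ge0$ and bounded coefficient functions. It also allows $\varphi\{t,Z,U(t)\}$ for any bounded $\varphi\ge0$ with two bounded continuous derivatives in its last argument. No smoothness in $t$ or $z$ is required.

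Let $\mathcal P$ be the set of models from Section 2.1 that satisfy Assumptions 1–4.

**Theorem 1.** *There is a constant $c_1$ such that, for large $n$, every $1\le\nu\le(n/\log n)^{1/(2p)}$ and every model in $\mathcal P$, with probability at least $1-1/n$,*
$$\|\hat\mu-\mu\|^2+\|\hat\sigma-\sigma\|^2\le c_1\Big(\frac{\log n}{n\nu^2}\Big)^{p/(2p+2)}.$$

The proof is in Sections A and B of the Supporting Information. The permitted values of $\nu$ run from a bounded number of visits to within a logarithmic factor of the classical dense threshold.

### 3.3 | Lower bounds

**Theorem 2.** *Suppose that $L$ exceeds a constant $L_0(p,q,\tau)$. There is $c_2>0$ such that, for large $n$ and every $\nu\ge1$,*
$$\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb P\big(\|\tilde\mu-\mu\|_2^2\ge c_2\delta\big)\ge\frac13,\qquad \inf_{\tilde\sigma}\sup_{\mathcal P}\mathbb P\big(\|\tilde\sigma-\sigma\|_2^2\ge c_2\delta\big)\ge\frac13,$$
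*where $\delta$ is given by (1) and the infima are over all estimators.*

In the range of Theorem 1 we have $\delta\ge1/n$. Truncating $\hat\mu$ and $\hat\sigma$ at a large constant therefore turns that theorem into a bound in expectation. For $L\ge L_0$ and $\nu$ in this range, it follows that
$$\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\|\tilde\mu-\mu\|_2^2\ \asymp\ \inf_{\tilde\sigma}\sup_{\mathcal P}\mathbb E\|\tilde\sigma-\sigma\|_2^2\ \asymp\ \Big(\frac{\log n}{n\nu^2}\Big)^{p/(2p+2)}.$$
The same holds in the supremum norm.

Thus the mean is as hard to estimate as the covariance, and the logarithm is necessary even for integrated error. For bounded $\nu$, the unsquared minimax error is of larger order than $n^{-1/4}$ for every $p$. A squared error of order $1/n$ requires $\delta\lesssim1/n$, that is,
$$\nu\gtrsim n^{1/2+1/p}(\log n)^{1/2}.$$

The last result explains why the two main assumptions are made.

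**Theorem 3.** *Suppose that $L\ge L_0(p,q,\tau)$.*

*(a) If Assumption 4 is replaced by $h_t\le L$, both bounds in Theorem 2 hold with $(\log n)^{-4}$ in place of $\delta$.*

*(b) If $X$ may be a bounded non-Gaussian process, with all other assumptions retained, the bound for the mean holds with $(\nu+\log n)^{-4p-4}$ in place of $\delta$.*

Theorems 2 and 3 are proved in Section C of the Supporting Information.

## 4 | DISCUSSION

For conditionally Gaussian trajectories, smooth informative dropout can be corrected without modeling its hazard, and the worst-case cost is a square root in the rate. The lower bound shows where the cost comes from. A feature of the early trajectory with amplitude $r$ can predict the later trajectory and change the chance of dropout by order $r$. It then biases the later mean by order $r$, although it contributes only $r^2$ to the early covariance from which the correction must be learned.

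Several questions remain. For $\nu>(n/\log n)^{1/(2p)}$, we have a lower bound but no matching upper bound. The model does not cover dropout that reacts to measurement errors, to slopes or to the crossing of a hard threshold. In particular, it does not contain the mechanism of Aue et al. (2026). The estimator uses $p$ and $q$. Program (3) has polynomial size in the range of Theorem 1, but we have not studied its finite-sample performance.

## SUPPORTING INFORMATION

### A | The selection identity

We use two standard Gaussian facts.

First, $\sigma_X$ is bounded and $\mathbb E\{X(u)-X(v)\}^2\lesssim|u-v|^{\min(p,1)}$. Dudley's entropy bound and Borell's inequality (Adler & Taylor, 2007, Chapters 1–2) therefore bound $\mathbb Ee^{k\|X\|}$ uniformly over $\mathcal P$, for each $k$. In particular, $W=H(Z)e^{L\|X\|}$ satisfies $\mathbb EW^4\lesssim1$.

Second, let $\xi_1,\xi_2$ lie in the closed linear span of $X$, and put $f_i(s)=\mathbb E\{X(s)\xi_i\}$. Suppose that $F$ is twice continuously differentiable and that it and its derivatives grow at most exponentially in $\|x\|$. With $F$ and its derivatives evaluated at $X$,
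$$\mathbb E(F\xi_1)=\mathbb E\nabla F[f_1],\qquad \mathbb E(F\xi_1\xi_2)=\mathbb E(F)\,\mathbb E(\xi_1\xi_2)+\mathbb E\nabla^2F[f_1,f_2]. \tag{4}$$
These identities follow by differentiating the Cameron–Martin formula (Bogachev, 1998, Section 2.4).

Let $\mathcal H$ be the closed span of the variables $V(a)$ in $L_2$, with inner product $\langle\cdot,\cdot\rangle$. Put $g_t=Z^2G_t(Z,X)/S_t$, and define an operator $\mathsf A_t$ on $\mathcal H$ by $\langle\ell_1,\mathsf A_t\ell_2\rangle=\mathbb E(g_t\ell_1\ell_2)$. Then $A_t(a,b)=\langle V(a),\mathsf A_tV(b)\rangle$.

**Lemma 1.** *The following statements hold uniformly over $\mathcal P$ and $s,t\in[\tau,1]$.*

*(a) We have $S_t\asymp1$, $\langle\ell,\mathsf A_t\ell\rangle\asymp\|\ell\|_2^2$ and $\|\mathsf A_t-\mathsf A_s\|_{\rm op}\lesssim|t-s|$.*

*(b) The functions $u\mapsto A_t(u,b)$, $b\in\mathcal I_1$, are bounded in $\mathscr C^p$.*

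*(c) Identity (2) holds for signed measures $\Gamma_t$ supported on $\mathcal I_t^2$, with $|\Gamma_t|\lesssim1$ and $|\Gamma_t-\Gamma_s|\lesssim|t-s|$. The measure $\Gamma_\tau$ is supported on $\mathcal F^2$.*

*Proof.* (a) Each $\ell\in\mathcal H$ has the form $\mathbf c^{\mathsf T}\mathbf z+\xi$, with $\xi$ in the closed span of $X$. Assumption 3 and Cauchy–Schwarz give
$$\mathbf c^{\mathsf T}\mathbf c/L\le\|\mathbf c^{\mathsf T}\mathbf z\|_2\,\|Z^2\mathbf c^{\mathsf T}\mathbf z\|_2\lesssim(\mathbf c^{\mathsf T}\mathbf c)^{1/2}\|\mathbf c^{\mathsf T}\mathbf z\|_2.$$
Hence $\Omega^{-1}$ is bounded. Since $\xi$ is centered, normal and independent of $Z$,
$$\|\ell\|_2^2\asymp\mathbf c^{\mathsf T}\mathbf c+\mathbb E\xi^2\asymp\mathbb E(Z^2\ell^2),\qquad \|\ell\|_4\lesssim\|\ell\|_2.$$
We have $e^{-W}\le G_t\le1$. For any $y>0$, Hölder's inequality therefore gives
$$\mathbb E(Z^2G_t\ell^2)\ge e^{-y}\big\{\mathbb E(Z^2\ell^2)-\|Z^2\|_4\|\ell\|_4^2\,\mathbb P(W>y)^{1/4}\big\}.$$
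Taking $y$ to be a large constant shows that $\mathbb E(Z^2G_t\ell^2)\asymp\|\ell\|_2^2$. The choice $\ell=1$ gives $S_t\asymp1$. Finally, $|G_t-G_s|\le W|t-s|$ and $\mathbb E(Z^2W\ell^2)\lesssim\|\ell\|_2^2$. Thus $S_t$ and $\mathsf A_t$ are Lipschitz in $t$.

(b) Let $\ell_i=\mathbf c_i^{\mathsf T}\mathbf z+\xi_i$ for $i=1,2$. Apply (4) conditionally on $Z$ and use $\mathbb Eg_t=1$. This gives
$$\begin{aligned}\langle\ell_1,(\mathsf A_t-\mathsf I)\ell_2\rangle={}&\mathbf c_1^{\mathsf T}\{\mathbb E(g_t\mathbf z\mathbf z^{\mathsf T})-\Omega\}\mathbf c_2+\mathbb E\nabla^2g_t[f_1,f_2]\\&+\mathbf c_1^{\mathsf T}\mathbb E(\mathbf z\nabla g_t[f_2])+\mathbf c_2^{\mathsf T}\mathbb E(\mathbf z\nabla g_t[f_1]),\end{aligned}\tag{5}$$
where
$$\mathbf c_i=\Omega^{-1}\big(\langle V(k^*),\ell_i\rangle\big)_{k=0}^q,\qquad f_i(u)=\langle V(u),\ell_i\rangle-\sum_k\gamma_k(u)\langle V(k^*),\ell_i\rangle.$$
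Only values $f_i(u)$ with $u\le t$ enter (5). For a signed measure $M$, define the operator
$$[M]\ell=\int V(a)\langle V(b),\ell\rangle\,M(da,db).$$
Substituting the expressions for $\mathbf c_i$ and $f_i$ into (5) shows that $\mathsf A_t=\mathsf I+[M_t]$, for a signed measure $M_t$ on $\mathcal I_t^2$.

The derivatives of $G_t$ are
$$\nabla G_t=-G_t\int_\tau^t\nabla h_s\,ds,\qquad \nabla^2G_t=G_t\Big\{\Big(\int_\tau^t\nabla h_s\,ds\Big)^{\otimes2}-\int_\tau^t\nabla^2h_s\,ds\Big\}.$$
In total variation, they are bounded and Lipschitz in $t$ with constants $O(W^3)$. The same bounds hold for $G_t$. Since $\mathbb E(Z^2\mathbf z^{\mathsf T}\mathbf z\,W^3)\lesssim1$, we obtain
$$|M_t|\lesssim1,\qquad |M_t-M_s|\lesssim|t-s|.$$
At $t=\tau$ the derivatives vanish, so $M_\tau$ is supported on $\mathcal F^2$.

In terms of kernels, $A_t=R+RM_tR$. The functions $u\mapsto R(u,b)$ are bounded in $\mathscr C^p$, and (b) follows.

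(c) Put $B_t(a,b)=\langle V(a),(\mathsf A_t^{-1}+\mathsf A_t^{-2})V(b)\rangle$. By (a), this continuous kernel is bounded and Lipschitz in $t$ in the supremum norm. Define
$$\Gamma_t(da,db)=-M_t(da,db)+\int_{a',b'}M_t(da,da')\,B_t(a',b')\,M_t(db',db).$$
The last term is trilinear in $(M_t,B_t,M_t)$, with total variation at most $|M_t|^2\|B_t\|$. Hence $\Gamma_t$ has the stated support and bounds. Moreover,
$$[\Gamma_t]=-(\mathsf A_t-\mathsf I)+(\mathsf A_t-\mathsf I)(\mathsf A_t^{-1}+\mathsf A_t^{-2})(\mathsf A_t-\mathsf I)=\mathsf A_t^{-2}-\mathsf A_t^{-1}.$$
Thus $\mathsf I=\mathsf A_t+\mathsf A_t[\Gamma_t]\mathsf A_t$. Taking inner products with $V(a)$ and $V(b)$ gives (2). ∎

### B | Proof of Theorem 1

Write $A_j$ for the matrix $A_{t_j}$ on the full grid $\mathcal G_J^2$. Put $\rho=\nu w$. The condition on $\nu$ is equivalent to $\rho\le1$, and (1) gives
$$\delta^2=\frac{\log n}{n\rho^2},\qquad \Big(\frac{\log n}n\Big)^{1/2}\le\delta\le\Big(\frac{\log n}n\Big)^{p/(2p+2)}.$$
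In particular, $J$ and $1/\rho$ are at most polynomial in $n$.

**Lemma 2.** *With probability at least $1-1/n$, all entries of $\hat\Omega-\Omega$ are $O(\delta)$, and so are all entries of $\hat A_j-A_j$ on $\mathcal G_j^2$, for $0\le j\le J$.*

*Proof.* Rescaling gives $\|K_{t,u}\|\lesssim1/w$. Taylor's theorem then gives $\int K_{t,u}f=f(u)+O(w^p)$ for $f$ bounded in $\mathscr C^p$.

Given $(Z,X,C)$, the Poisson factorial moment formula shows that the expectation of $\sum^{\ne}\psi_{t,a}\psi_{t,b}$ is a product of two factors. A time $u$ contributes $Z\int K_{t,u}\lambda_0U$, and a label $k^*$ contributes $Z^{k+1}$. Set $\lambda_0(k^*)=1$. Applying Lemma 1(b) to each argument in turn gives
$$\mathbb E\hat Q_t(a,b)=S_t\lambda_0(a)\lambda_0(b)A_t(a,b)+O(\delta).$$
After division by $n\nu$, the numerator and denominator of $\hat\lambda(u)$ have means $\mathbb E(ZG_1)\{\lambda_0(u)+O(\delta)\}$ and $\mathbb E(ZG_1)$. The latter is bounded below, because $S_1^2\le\mathbb E(ZG_1)\mathbb EZ^3$. The estimator $\hat\Omega$ is unbiased.

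Let $\Xi$ be one subject's contribution to any of these averages, and let $l\in\{0,1,2\}$ be the number of smoothing kernels in it. Let $m$ count the potential visits in their supports. Given $Z$, this count is Poisson with mean $O(Z\rho)$. The variables $m$, $N/\nu$ and $\|U\|$, and the sum of $|\epsilon_j|$ over these $m$ visits, have bounded moments of every order. Hence so does $\rho^l\Xi$, and therefore $\rho^2\Xi$.

If $l\le1$, it follows that $\mathbb E\Xi^2\lesssim\rho^{-2}$. If $l=2$, the two visits are distinct, so
$$\mathbb E\Xi^2\lesssim\rho^{-4}\,\mathbb E\{(1+\|U\|)^4m^2(m-1)^2\}\lesssim\rho^{-2}.$$

Truncate $\Xi$ at $\rho^{-2}\delta^{-1}$. By the moment bounds, the probability of truncation and the change in the mean are smaller than any fixed power of $1/n$. Bernstein's inequality and a union bound over the $O(J^3)$ averages show that, with probability at least $1-1/n$, every deviation from the mean is of order at most
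$$\Big(\frac{\log n}{n\rho^2}\Big)^{1/2}+\frac{\log n}{n\rho^2\delta}=2\delta.$$
All denominators are bounded away from zero on this event, and the result follows. ∎

The next lemma is the stability inequality. It is deterministic.

**Lemma 3.** *Let $d,D_0,\dots,D_J$ be matrices on $\mathcal G_J^2$. Suppose that $D_j$ is supported on $\mathcal G_j^2$, that $D_0$ is supported on $\mathcal F^2$, and that*
$$|D_0|\lesssim1,\qquad |D_j-D_{j-1}|\lesssim1/J.$$
*Suppose also that, entrywise, $d=O(\delta)$ on $\mathcal F^2$ and*
$$d=A_jD_jA_j+O(\delta)\quad\text{on }\mathcal G_j^2,\qquad 0\le j\le J. \tag{6}$$
*Then every entry of $d$ is $O(\delta^{1/2})$.*

*Proof.* Define $\langle E,F\rangle_j=\operatorname{tr}(E^{\mathsf T}A_jFA_j)$. This is a positive semidefinite inner product, and $\langle E,E\rangle_j\lesssim|E|^2$. Put $e_j=\langle D_j,D_j\rangle_j$ and $d[E]=\sum_{a,b}d(a,b)E(a,b)$. For $E$ supported on $\mathcal G_j^2$, (6) gives
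$$d[E]=\langle E,D_j\rangle_j+O(\delta|E|). \tag{7}$$

We evaluate $d[D_j]$ in two ways. Taking $E=D_j$ in (7) gives
$$d[D_j]=e_j+O(\delta). \tag{8}$$
Alternatively, write $D_j=D_0+\sum_{k=1}^j\Delta_k$, where $\Delta_k=D_k-D_{k-1}$. We have $d[D_0]=O(\delta)$. Applying (7) to each $\Delta_k$ at its own time $k$ gives
$$d[D_j]=\sum_{k=1}^j\langle\Delta_k,D_k\rangle_k+O(\delta). \tag{9}$$

By Lemma 1(a), $A_k\succeq(1-c/J)A_{k-1}$ for a constant $c$. For large $n$, it follows that $A_k\otimes A_k\succeq(1-2c/J)A_{k-1}\otimes A_{k-1}$. Consequently,
$$\begin{aligned}2\langle\Delta_k,D_k\rangle_k&=e_k-\langle D_{k-1},D_{k-1}\rangle_k+\langle\Delta_k,\Delta_k\rangle_k\\&\le e_k-e_{k-1}+\frac{2c}Je_{k-1}+O(J^{-2}).\end{aligned}$$
Insert this into (9), compare with (8), and use $1/J\le\delta$. The result is
$$e_j\le\frac12e_j+\frac cJ\sum_{k<j}e_k+O(\delta),\qquad 0\le j\le J.$$
The discrete Gronwall inequality yields $e_J\lesssim\delta$. By Cauchy–Schwarz,
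$$|(A_JD_JA_J)(a,b)|^2\le A_J(a,a)A_J(b,b)\,e_J\lesssim\delta.$$
Now apply (6) with $j=J$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. Let $\Gamma_j^\circ$ be the image of $\Gamma_{t_j}$ under the map that fixes the labels and sends each time $u$ to $\underline u$. This map does not increase total variation, and $\Gamma_j^\circ$ is supported on $\mathcal G_j^2$. By Lemma 1(b), Lemma 1(c) and the choice of $J$,
$$R=A_j+A_j\Gamma_j^\circ A_j+O(\delta). \tag{10}$$

In (3), take $\tilde\Gamma_j=\Gamma_j^\circ$, and let $\tilde R$ be $R$ with its $\mathcal F^2$ block replaced by $\hat\Omega$. This choice is feasible with $\eta\lesssim\delta$ and $\kappa\lesssim1$. The minimizer therefore satisfies bounds of the same order. In particular $|\hat\Gamma_j|\lesssim1$, and Lemma 2 gives
$$\hat R=A_j+A_j\hat\Gamma_jA_j+O(\delta)\quad\text{on }\mathcal G_j^2.$$

Subtract (10), and apply Lemma 3 with $d=\hat R-R$ and $D_j=\hat\Gamma_j-\Gamma_j^\circ$. Then $\hat R-R=O(\delta^{1/2})$ on the grid. Rounding the arguments of $R$ changes it by $O(\delta)$, and the bounds for $\hat\mu$ and $\hat\sigma$ follow. ∎

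### C | Proofs of Theorems 2 and 3

*Proof of Theorems 2 and 3(a).* We construct models $0,1,\dots,m$ such that model 0 cannot be distinguished from the uniform mixture of the others. In all of them, $Z$ is uniform on $[1,2]$, $\lambda_0=1/\tau$, the errors are standard normal, and $\gamma_k=0$ for $k\ge1$.

Let $r^2=c_0\delta$, where $c_0\in(0,1]$ is chosen at the end. The strength of selection is $s=r$ for Theorem 2 and $s=(\log n)^{-2}$ for Theorem 3(a). In both cases $s\le(\log n)^{-2}$ for large $n$.

**Step 1: The trajectories.** Fix an infinitely differentiable function with values in $[0,1]$, support in $(0,1)$ and value 1 at $1/2$. A *bump* on an interval is the affine rescaling of this function to that interval.

Put $\tau_1=(1+\tau)/2$. Let $\phi_0$, $\phi_1$ and $f$ be bumps on $[0,\tau/3]$, $[\tau/3,2\tau/3]$ and $[\tau_1,1]$. Let $\chi_0,\dots,\chi_m$ be bumps on adjacent intervals of length $w$ in $[2\tau/3,\tau]$, with $m\asymp1/w$.

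In model $j$, the variables $\alpha,\beta,\zeta_0,\dots,\zeta_m$ are jointly normal, with zero means and unit variances. The pairs $(\alpha,\beta)$ and $(\beta,\zeta_0)$ have correlation $1/2$. If $j\ge1$, so does $(\zeta_0,\zeta_j)$. All other correlations vanish. A tridiagonal matrix with diagonal 1 and off-diagonal $1/2$ is positive definite, so these distributions exist.

Let $\omega\sim\mathcal N(1,1)$ be independent of these variables, and set
$$U=\omega\phi_0+r\beta\phi_1+r\sum_{k=0}^m\zeta_k\chi_k+\{\alpha+(1+\theta_j)\omega\}f,$$
where $\theta_0=s/3$ and $\theta_j=s/2$ for $j\ge1$.

Every covariance term that involves some $\chi_k$ carries the factor $r^2\le w^p$, and these terms have disjoint supports. Hence Assumptions 1–3 hold for large $L$. On $[\tau_1,1]$, the mean is $(1+\theta_j)f$ and the covariance is $\{1+(1+\theta_j)^2\}f\otimes f$. Therefore
$$\|\mu_j-\mu_0\|_2\gtrsim s,\qquad\|\sigma_j-\sigma_0\|_2\gtrsim s,\qquad j\ge1. \tag{11}$$

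**Step 2: The dropout mechanism.** Define
$$\xi_0=\tfrac43s(\zeta_0-\beta/2),\qquad \xi_j=2s(\zeta_0-\beta/2-\zeta_j/2),\quad j\ge1.$$
In model $j$, direct calculation gives
$$\operatorname{cov}(\xi_j,\zeta_0)=s,\qquad\operatorname{cov}(\xi_j,\alpha)=-\theta_j,$$
and $\xi_j$ is uncorrelated with $\beta,\zeta_1,\dots,\zeta_m$. Its variance $v_j$ is at most $2s^2$. Put
$$\Lambda_j=\exp(\omega\xi_j-\omega^2v_j/2).$$
Given $\omega$, tilting by $\Lambda_j$ preserves all covariances. It shifts $\zeta_0$ by $s\omega$ and $\alpha$ by $-\theta_j\omega$, and leaves the other means unchanged. The tilted conditional mean of $U$ is thus $\omega(\phi_0+rs\chi_0+f)$ in every model.

Fix a smooth function $\varphi:\mathbb R\to[1/4,3/4]$ with bounded derivatives and with $\varphi(y)=e^y/2$ for $|y|\le1/4$. A subject completes the study with probability $\pi=\varphi(\log\Lambda_j)$. Otherwise $C$ is uniform on $[\tau,\tau_1]$. The hazard is
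$$h_t=\frac{(1-\pi)\,I(t\le\tau_1)}{\tau_1-\tau-(1-\pi)(t-\tau)}, \tag{12}$$
understood as zero for $t>\tau_1$.

The variables $\omega-1$, $r\beta$ and $r\zeta_k$ are values of $X$ at bump centers in $[0,\tau]$. So (12) is a bounded functional of the past, as Theorem 3(a) requires. If $s=r$, then $\xi_j$ combines at most three values of $X$ with bounded coefficients. The first two derivatives of (12) then have total variation $O\{(1+\|x\|)^2\}$, and Assumption 4 holds.

Normal tail bounds give $\mathbb P(|\log\Lambda_j|>1/4)\lesssim e^{-c/s}$ for some $c>0$. Also $\mathbb E\Lambda_j^2=\mathbb Ee^{\omega^2v_j}\lesssim1$. Hence
$$\mathbb E\{(1+\Lambda_j)I(|\log\Lambda_j|>1/4)\}=O(n^{-2}). \tag{13}$$

**Step 3: The law of one subject's data.** Reveal to the statistician the collection $\mathcal D$ consisting of $Z$, $\omega$ and all potential visit times. Its law is the same in every model. For a dropout, the value of $C$ and the responses after $\tau$ are independent noise and can be discarded. Let $P_j$ be the law of the remaining data.

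Let $Q_j$ be the signed measure obtained by replacing $\pi$ with $\Lambda_j/2$. By (13), $|P_j-Q_j|=O(n^{-2})$. Given $\mathcal D$, the density of $Q_j$ is
$$\tfrac12p_j^{+}\quad\text{for completers},\qquad p_j-\tfrac12p_j^{-}\quad\text{for dropouts}.$$
Here $p_j$ is the normal density of the responses in $[0,\tau]$, $p_j^-$ is its tilted version, and $p_j^+$ is the tilted density of all responses.

Call the responses in the support of $\chi_k$ *block $k$*, and let $N_k$ be their number. By Step 2, each of the three normal families has the following properties.

- Its mean does not depend on $j$, and its covariance matrix satisfies $\Sigma_j\succeq I$.
- The difference $\Sigma_j-\Sigma_0$ involves only covariances between blocks 0 and $j$. Its squared Frobenius norm is at most $r^4N_0N_j/2$.
- For $j\ge1$, integrating out block $j$ gives the same density in models $j$ and 0.
- For $j\ge1$, in every model other than $j$, block $j$ is independent of the other responses. Its density is common to these models and to the three families.

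Let $\mathcal B$ be the event that $\max_kN_k\le1/(2r^2)$ and, for a dropout, that $p_0^-/p_0\le3/2$. This event does not involve the response values in blocks $1,\dots,m$. We show that $P_j(\mathcal B^c)=O(n^{-2})$.

Since $r^2\nu w=c_0(\log n/n)^{1/2}\to0$, the Poisson tail bound shows that the first requirement fails with probability at most
$$(m+1)e^{-1/(2r^2)}\lesssim w^{-1}e^{-1/(2w^p)}=O(n^{-2}).$$
For the second, note that $p_0^-/p_0$ is the conditional expectation of $\Lambda_0$ in model 0, given $\mathcal D$ and the responses in $[0,\tau]$. As $e^{1/4}<3/2$, Markov's inequality and (13) show that this ratio exceeds $3/2$ with probability $O(n^{-2})$. Its distribution is the same in every model, because it does not involve blocks $1,\dots,m$.

Consequently, the restriction $\tilde Q_j$ of $Q_j$ to $\mathcal B$ satisfies $|P_j-\tilde Q_j|=O(n^{-2})$, and
$$|P_j^{\otimes n}-\tilde Q_j^{\otimes n}|=O(1/n). \tag{14}$$

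**Step 4: The mixture.** On $\mathcal B$ we have $p_0-p_0^-/2\ge p_0/4\ge p_0^-/6$. Thus $\tilde Q_0$ is a positive measure, with mass $b_0=1+O(n^{-2})$. Let $F_j=d\tilde Q_j/d\tilde Q_0$.

For normal distributions with a common mean, the chi-squared divergence is $\det(I-\Delta^2)^{-1/2}-1$, where $\Delta=\Sigma_0^{-1/2}(\Sigma_j-\Sigma_0)\Sigma_0^{-1/2}$. On $\mathcal B$,
$$\operatorname{tr}\Delta^2\le r^4N_0N_j/2\le1/8,$$
so this divergence is at most $\operatorname{tr}\Delta^2$. Apply this to the three families, using the lower bounds on $p_0-p_0^-/2$. We obtain
$$x_j:=\int(F_j-1)^2\,d\tilde Q_0\lesssim r^4\,\mathbb E(N_0N_j)\lesssim r^4\nu^2w^2=c_0^2\,\frac{\log n}n.$$

For distinct $j,k\ge1$, the ratio $F_k$ does not involve the response values in block $j$. Integrating out that block gives
$$\int F_j\,d\tilde Q_0=b_0,\qquad\int F_jF_k\,d\tilde Q_0=b_0.$$
Therefore, for a constant $c$ that does not depend on $c_0$,
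$$\int\Big(\frac1m\sum_{j=1}^mF_j^{\otimes n}-1\Big)^2d\tilde Q_0^{\otimes n}=\frac1{m^2}\sum_{j=1}^m\{(b_0+x_j)^n-b_0^n\}\lesssim\frac{n^{cc_0^2}}m.$$
We have $m\gtrsim(n/\log n)^{1/(2p+2)}$ for every $\nu\ge1$. For small $c_0$, the right side thus tends to zero uniformly in $\nu$.

By Cauchy–Schwarz and (14), the total variation distance between $P_0^{\otimes n}$ and $m^{-1}\sum_{j\ge1}P_j^{\otimes n}$ tends to zero. The two error probabilities of any test between them sum to at least $1-o(1)$.

Given an estimator, accept model 0 when the estimate is closer to that model's target than half the separation in (11). It follows that, in some model, the estimation error is at least half this separation with probability at least $1/2-o(1)$. The two choices of $s$ give Theorems 2 and 3(a). ∎

*Proof of Theorem 3(b).* We use the familiar fact that the parity of independent random signs is independent of every proper subset of them. Keep $Z$, $\lambda_0$, the errors and $f$ as above.

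Let $K=\lceil6\nu+2\log n\rceil$ and $r=(\tau/K)^p$. Let $\chi_1,\dots,\chi_K$ be bumps on the $K$ equal subintervals of $[0,\tau]$, with centers $u_k$. For $\theta\in\{0,(r/K)^2\}$, draw $\zeta\in\{-1,1\}^K$ with probability $2^{-K}(1+\theta\Pi)$, where $\Pi=\prod_k\zeta_k$. Set
$$U=r\sum_k\zeta_k\chi_k+\Pi f.$$
The paths and the covariance are bounded in $\mathscr C^p$, and $\mu=\theta f$.

Use the hazard (12) with completion probability $1/\{2(1+\theta\Pi)\}$. To define it for all paths, replace $\Pi$ by $\prod_k\vartheta\{x(u_k)/r\}$, where $\vartheta:\mathbb R\to[-1,1]$ is smooth, has bounded derivatives and satisfies $\vartheta(\pm1)=\pm1$. The first two derivatives of $\theta\Pi$ then have total variation $O(\theta K^2/r^2)=O(1)$. Hence Assumption 4 holds.

The probability of drawing $\zeta$ and completing the study is $2^{-K-1}$ for both values of $\theta$. The probability of drawing $\zeta$ and dropping out is $2^{-K}(1/2+\theta\Pi)$, and summing over any one coordinate removes $\theta$. Dropouts are never observed on the support of $f$.

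Given the potential visit times, the two data distributions therefore agree unless all $K$ subintervals contain a visit. This event has probability at most $(2\nu/K)^K\le3^{-K}\le n^{-2}$. The two sample distributions are thus within $O(1/n)$ in total variation, while their mean functions differ in $L_2$ by order $K^{-2p-2}$. The testing argument above completes the proof. ∎
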